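# The Optimal Overload Exponent of Probabilistic Caching in Large D2D Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay analyses of clustered device-to-device (D2D) caching networks feed every base-station queue with the traffic missed by an *average* cluster. If caches are drawn once and then kept, each cluster has its own miss rate, and some clusters are overloaded. We ask how rare such clusters can be made when $k$ devices draw caches of $M$ files independently from a common law, with arbitrary correlation among the files of one cache. We determine the optimal exponent of the overload probability when $k\to\infty$, the library size is proportional to $kM$, and the popularity has an integrable limiting profile, as Zipf popularity with index $\beta<1$ does. In this regime, the optimum is attained by filling each memory slot independently from an explicit water-filling distribution. As the queue's capacity grows, this distribution moves from the hit-optimal rule to caching in proportion to popularity. The standard systematic placement misses a positive optimal exponent by a factor at least of order $M$, whatever its caching probabilities. For $1/2<\beta<1$, every placement that is asymptotically optimal on average loses an unbounded factor as the capacity approaches the mean load.

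**Index Terms**—D2D communication, probabilistic caching, queue stability, large deviations, occupancy problems.

## I. Introduction

In probabilistic caching, devices fill their memories at random and without coordination. The design variables are usually the probabilities $b_i$ that a device holds file $i$. Błaszczyszyn and Giovanidis [3] optimized these probabilities and realized them by a placement that uses one random number per cache, which is Madow's systematic sampling [4]. They noted that the $b_i$ do not determine the law of a cache, and that the hit probability depends on nothing else. The D2D outage analyses in [5], [6] also optimize an average over the cache contents.

Amer et al. [1] combined this placement with queues. Each cluster has $k$ devices, and requests that none of them can serve join a base-station (BS) queue. The arrival rate of that queue is taken to be proportional to $\sum_i q_i(1-b_i)^k$, where $q_i$ is the popularity of file $i$. The later work [2] uses a similar average. However, a queue is fed by the caches that its own cluster has drawn. Its stability depends on their joint law, and the choice of that law has, to our knowledge, not been studied.

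Two lines of work in probability are close to this question. The first concerns independent single draws from a given distribution. It includes large deviations for occupancy [7], concentration of the missing mass [8], [9], and collection up to a weighted threshold [10]. The second concerns coupon collection with group drawings, either uniform [11] or chosen extremally for a complete collection [12]. Our problem requires a tail bound for a weighted, partial collection that holds for every distribution on groups.

The main contributions are as follows.

- We show that systematic placement has an overload exponent of order at most $k$, for all caching probabilities and cache sizes (Theorem 1).
- We give an explicit placement and a finite-size bound on its overload probability, for any popularity (Theorem 2).
- We prove that this placement has the optimal exponent among all laws of a cache, for large clusters with total memory proportional to the library and an integrable popularity profile (Theorem 3). This converse is the main result. For two devices and equal popularities, the problem is instead that of the largest constant-weight code (Proposition 1).
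- In the same large-cluster regime, we find the two extreme forms of the optimal rule. For Zipf popularity, we quantify the cost of optimizing the mean (Propositions 2 and 3).

Section II gives the model, and Section III treats systematic placement. Section IV derives the optimal exponent, and Section V studies the optimal rule. Section VI gives an example, and Section VII concludes.

## II. System Model

### A. Content Popularity and Cache Placement

The library is $[N]=\{1,\dots,N\}$, with popularities $q_1\ge\dots\ge q_N>0$ summing to one. We write $q(T)=\sum_{i\in T}q_i$ and $x_i=Nq_i$. Logarithms are natural, and $\log^+z=\max(\log z,0)$.

As in the delay model of [1], a cluster has a fixed number $k$ of devices, each with room for $M\le N$ files. A *placement* is a probability law $\pi$ on the subsets of $[N]$ with at most $M$ elements. The caches $S_1,\dots,S_k$ are independent with law $\pi$, and they are kept once drawn. Put
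$$K=kM,\qquad \kappa=q_1+\dots+q_M,\qquad b_i=\mathbb P(i\in S_1).$$
No single cache has popularity above $\kappa$. The missed set and the miss rate of the cluster are
$$A=[N]\setminus(S_1\cup\dots\cup S_k),\qquad Y=q(A).$$

### B. Traffic Model

Requests arrive as a Poisson process of rate $\zeta$. As in the dominant system of [1], the BS queue has exponential service with a fixed rate $\mu_2$. Given the caches, it is an M/M/1 queue with arrival rate $\zeta Y$, whereas [1] uses $\zeta\,\mathbb EY$. We call the cluster *overloaded* if $Y\ge y$, where $y=\mu_2/\zeta\in(0,1)$. The fraction of overloaded clusters is $\varepsilon_\pi(y)=\mathbb P(Y\ge y)$, and our problem is
$$\textbf{P1:}\qquad \varepsilon^*(y)=\min_\pi\ \varepsilon_\pi(y).$$

Taking $y=(\mu_2-1/d)/\zeta$ instead gives the fraction of clusters whose mean BS delay is at least $d$. We study only the BS queue. The D2D queue is stable in every cluster if its service rate exceeds $\zeta$.

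### C. Large-Cluster Regime

Let $f_N(u)=x_{\lceil uN\rceil}$ for $0<u<1$. The *large-cluster regime* is any sequence of systems with
$$k\to\infty,\qquad K/N\to\tau\in(0,\infty),\qquad f_N\to f\ \text{ in }L^1(0,1).\tag{1}$$
The cache size $M$ may be fixed or grow at any rate. Since $M/N\to0$, we have $\kappa\to0$. Zipf popularity with $0\le\beta<1$ satisfies (1) with $f(u)=(1-\beta)u^{-\beta}$. Integrals without limits are over $u\in(0,1)$.

## III. Overload Under Systematic Placement

The placement of [1], [3] lays intervals of lengths $b_1,\dots,b_N$ end to end, in an order common to all devices. A device draws a uniform $U\in[0,1)$ and stores the files whose intervals meet $U+\mathbb Z$. Thus it stores file $i$ exactly when $U$ lies in a fixed arc of length $b_i$ on the circle $\mathbb R/\mathbb Z$.

**Theorem 1.** *For any popularity, caching probabilities and common order, and any $y<1-\kappa$, systematic placement satisfies*
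$$\varepsilon_\pi(y)\ge(1-\kappa-y)^k.$$

*Proof.* Let $\eta=1-\kappa-y$. A uniformly positioned arc of length $\eta$ meets the arc of file $i$ with probability at most $b_i+\eta$. The files that it meets therefore have expected popularity at most $\sum_iq_ib_i+\eta\le\kappa+\eta$. Fix a position for which their popularity is at most $\kappa+\eta$. With probability $\eta^k$, all $k$ random numbers fall in this arc, and then $Y\ge1-\kappa-\eta=y$. ∎

The exponent is thus $O(k)$, however large the caches are. We next show that the optimal exponent has order $kM$.

## IV. Overload Probability Minimization

### A. Slotwise Placement

For $h,s>0$, put $\nu=e^h-1$, $t=1-e^{-h}$, and
$$g_{h,s}(x)=\log^+\frac{e^{sx}-1}{e^h-1}.$$
This function of $x$ is nondecreasing, vanishes for $sx\le h$, and is Lipschitz with constant $s/t$. Define $s=s(h)$ by
$$\int g_{h,s}(f)=\tau e^h.\tag{2}$$
The left side is continuous in $(h,s)$ and nonincreasing in $h$. It increases in $s$ from $0$ to $\infty$, strictly where it is positive. Hence $s(h)$ is unique, continuous and increasing. Set
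$$\Lambda(h)=\tau(e^h-1-h)+\int\min\{s(h)f,\,h\},\qquad I(y)=\sup_{h>0}\big[s(h)\,y-\Lambda(h)\big].\tag{3}$$
Since $\Lambda(h)\to0$ as $h\to0$, we have $I\ge0$.

Let $s_N(h)$ and $\Lambda_N(h)$ be defined in the same way with $(K/N,f_N)$ in place of $(\tau,f)$. Then
$$p_i=\frac{1}{Ke^h}\,\log^+\frac{e^{s_N(h)Nq_i}-1}{e^h-1}\tag{4}$$
is a probability vector. In the *slotwise placement* with parameter $h$, each device makes $M$ independent draws from $p$ and stores the files drawn. Slots left empty by repetitions may be filled arbitrarily, which can only lower $Y$. Independent draws are also used in [5], [6], with a different $p$.

**Theorem 2.** *For all $N,k,M$, any popularity and any $h>0$, the slotwise placement satisfies*
$$\varepsilon_\pi(y)\le\exp\{-N[s_N(h)\,y-\Lambda_N(h)]\}.$$

*Proof.* Write $s=s_N(h)$, $w_i=e^{sx_i}-1$ and $g_i=g_{h,s}(x_i)=Ke^hp_i$. Expanding $e^{sNY}=\prod_{i\in A}(1+w_i)$ gives
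$$\mathbb Ee^{sNY}\le\sum_{T\subseteq[N]}(1-p(T))^K\prod_{i\in T}w_i.$$
The inequality $z\le e^{z-1}$, with $z=e^h(1-p(T))$, gives
$$(1-p(T))^K\le e^{K(e^h-1-h)}\prod_{i\in T}e^{-g_i}.$$
Since $w_ie^{-g_i}=\min(w_i,\nu)$, we obtain
$$\mathbb Ee^{sNY}\le e^{K(e^h-1-h)}\prod_{i=1}^N\big(1+\min(w_i,\nu)\big)=e^{N\Lambda_N(h)}.$$
Markov's inequality completes the proof. ∎

### B. The Optimal Exponent

A general placement could do much more than draw slots independently. It could stratify the library, or choose each cache from a code designed to keep overlaps small. In large clusters, no such structure improves the exponent.

**Theorem 3.** *In the regime (1), for every $y\in(0,1)$,*
$$\lim_{N\to\infty}-\frac1N\log\varepsilon^*(y)=I(y).$$
*If $h$ attains the supremum in (3), the slotwise placement with parameter $h$ attains this limit.*

*Proof.* See Appendix A. ∎

In particular, the optimal exponent depends on $k$ and $M$ only through $kM/N$. For equal popularities, $I$ is the classical rate function for the fraction of empty urns [7]. The new assertion in that case is that no law on groups does better.

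The converse conditions on more and more files being missed, and stops when the conditional mean of $Y$ first passes the threshold. Conditioning on randomly chosen coordinates is familiar from correlation rounding [13], and the final count is a change of measure in the manner of Cramér. The following lemma makes the stopping argument work.

Call $T$ *avoidable* if $\mathbb P(T\subseteq A)>0$. Given $T\subseteq A$, the caches are still independent, with law $\pi_T=\pi(\,\cdot\mid S\cap T=\emptyset)$. Define
$$b_i(T)=\pi_T(i\in S),\qquad m(T)=\mathbb E[Y\mid T\subseteq A],\qquad c(T)=-\log\mathbb P(T\subseteq A).$$
Note that $\sum_ib_i(T)\le M$.

**Lemma 1.** *For every placement and every avoidable $T$:*

(a) $\operatorname{Var}(Y\mid T\subseteq A)\le\kappa$.

(b) *If $b_i(T)<1$, then*
$$c(T\cup\{i\})=c(T)-k\log(1-b_i(T)),\qquad m(T\cup\{i\})\le m(T)+k\kappa\,b_i(T).$$

*Proof.* (a) Let $Y_j$ be the miss rate without device $j$. The Efron–Stein inequality [14, Theorem 3.1] bounds the variance by $\sum_j\mathbb E(Y_j-Y)^2$. The difference $Y_j-Y$ is the popularity of the files held by device $j$ alone. Each difference is at most $\kappa$, and their sum is at most one.

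(b) The identity follows from independence. For the inequality, draw the caches from $\pi_T$, and replace each cache containing $i$ by an independent draw from $\pi_{T\cup\{i\}}$. The resulting caches are independent with law $\pi_{T\cup\{i\}}$. The expected number of replacements is $kb_i(T)$, and each raises $Y$ by at most $\kappa$. ∎

### C. Clusters of Two Devices

Small clusters behave differently. Let $\mathsf A(N,2d,M)$ be the largest size of a binary code with length $N$, constant weight $M$ and minimum distance at least $2d$.

**Proposition 1.** *Let $k=2$, $q_i=1/N$ and $1\le d\le M\le N/2$. Then*
$$\varepsilon^*\Big(\frac{N-M-d+1}{N}\Big)=\frac1{\mathsf A(N,2d,M)}.$$

*Proof.* We may assume that all caches are full. Overload then means that the two caches are at Hamming distance less than $2d$. Join two $M$-sets by an edge if their distance is at least $2d$. By the Motzkin–Straus theorem [15], the largest probability that two independent, identically distributed vertices are adjacent is $1-1/\omega$, where $\omega$ is the clique number. Here $\omega=\mathsf A(N,2d,M)$. ∎

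A solution for every fixed $k$ would therefore determine the optimal rate of constant-weight codes, where algebraic constructions can beat random ones [16].

## V. The Optimal Caching Rule

Throughout this section we assume (1). Define $v>0$ and $y_{\min}<1$ by
$$\int\log^+(f/v)=\tau,\qquad y_{\min}=\int\min(f,v).$$
The density $\tau^{-1}\log^+(f/v)$ is the large-cluster form of the hit-optimal water-filling in [3], [5]. Slotwise draws from its finite analogue give $\mathbb EY\le\sum_iq_ie^{-Kp_i}\to y_{\min}$. The next lemma, with $T=\emptyset$, shows that no placement has a smaller limiting mean. Put
$$\varphi(x)=\min_{n\ge0}(xe^{-n}+vn)=\min(x,v)+v\log^+(x/v).$$

**Lemma 2.** *Uniformly over placements and avoidable sets $T$,*
$$m(T)\ge y_{\min}+\frac1N\sum_{i\in T}\big[x_i-\varphi(x_i)\big]-o(1).$$

*Proof.* Use $(1-b)^k\ge e^{-kb}-1/k$ and $\sum_ikb_i(T)\le K$ to get
$$m(T)\ge q(T)+\frac1N\sum_{i\notin T}\varphi(x_i)-\frac{vK}{N}-\frac1k.$$
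Since $\varphi$ is Lipschitz, $N^{-1}\sum_{i=1}^N\varphi(x_i)\to y_{\min}+v\tau$. ∎

**Proposition 2.** *We have $I(y)=0$ for $y\le y_{\min}$. For $y_{\min}<y<1$, the supremum in (3) is attained, and*
$$I(y)\ge c_0(y-y_{\min})^2$$
*for some $c_0=c_0(f,\tau)>0$. For any maximizer $h$, let $P_y=g_{h,s(h)}(f)/(\tau e^h)$ be the limiting density of the rule (4). Then:*

(a) *As $y\downarrow y_{\min}$, $P_y\to\tau^{-1}\log^+(f/v)$ in $L^1$.*

(b) *As $y\uparrow1$, $P_y\to f$ in $L^1$, and $I(y)=\tau\log\frac1{1-y}+o(1)$.*

*Proof.* See Appendix B. ∎

For Zipf demand, the limit in (b) is a Zipf caching law, the kind of baseline against which [1] reports its gains. Although it is suboptimal on average when $\beta>0$, it is the limit of the optimal rules as the queue's capacity approaches the total demand.

Part (a) might suggest that optimizing the mean is harmless when the capacity margin is small. For skewed popularity this is false.

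**Proposition 3.** *Let the popularity be Zipf with $0<\beta<1$, and let $\pi_N$ be any placements with $\mathbb EY\to y_{\min}$. There is a constant $C=C(\beta,\tau)$ such that, for all sufficiently small $\Delta>0$,*
$$\limsup_{N\to\infty}-\frac1N\log\varepsilon_{\pi_N}(y_{\min}+\Delta)\le C\,\Delta^{1/(1-\beta)}\log\frac1\Delta.$$

*Proof.* See Appendix C. ∎

For $\beta>1/2$, this bound is $o(\Delta^2)$, while the optimal exponent is at least $c_0\Delta^2$. The reason is that the hit-optimal rule gives a popular file a number of copies that is only logarithmic in its popularity. A small group of such files is then too easily missed. For the most popular files, the number of copies under (4) grows linearly in the popularity.

## VI. Numerical Example

Take $N=1000$ equally popular files, $k=20$, $M=50$ and $y=1/2$.

Systematic placement with $b_i=1/20$ gives $\mathbb EY\approx0.358$, so the averaged analysis predicts a stable queue at $72\%$ utilization. This placement makes each device choose one of 20 disjoint blocks of files. The cluster is overloaded when at most 10 distinct blocks are chosen, which has probability
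$$20^{-20}\sum_{d=1}^{10}\frac{20!}{(20-d)!}\,S(20,d)\approx0.046,$$
where $S(20,d)$ are Stirling numbers of the second kind. Thus about one cluster in 22 has an unstable queue.

Slotwise placement, even with repeated slots left empty, has $\mathbb EY\approx0.368$. At $h=0.466$ we get $s_N\approx1.3665$ and $\Lambda_N\approx0.5936$. Theorem 2 then bounds its overload probability by $e^{-89}<10^{-38}$.

## VII. Conclusion

Caching probabilities determine the average load of a cluster, while the joint law of a cache determines how often its queue is unstable. Under (1), we found the optimal exponent of this event and a simple placement that attains it. Theorems 1 and 2 hold for every popularity distribution. The converse does not cover Zipf indices $\beta\ge1$, bounded clusters or random cluster sizes, and we leave these cases open.

## Appendix A: Proof of Theorem 3

For fixed $h$, condition (1) and the monotonicity in (2) give $s_N(h)\to s(h)$ and $\Lambda_N(h)\to\Lambda(h)$. Theorem 2 therefore gives achievability. It remains to show that every sequence of placements satisfies
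$$\limsup_{N\to\infty}-\frac1N\log\varepsilon_\pi(y)\le I(y).\tag{5}$$

Fix $t_0\in(y,1)$ and $0<\delta<t_0-y$. Put $J=\lfloor t_0N\rfloor$ and $L=\kappa^{-1/2}$. Then $L\to\infty$ and $L\kappa\to0$. Since $\kappa\ge M/N$, we also have $L=O(\sqrt k)$. Hence $L/k\to0$ and $L=o(N)$.

**Step 1: Exploring the library.** Call a file $i$ *heavy* for $T$ if $kb_i(T)>L$. At most $K/L$ files are heavy for a given $T$.

Let $i_1,\dots,i_N$ be a uniform random ordering of the files, and let $R_j=\{i_1,\dots,i_j\}$. Start with $T_0=\emptyset$. Set $T_j=T_{j-1}$ if $i_j$ is heavy for $T_{j-1}$, and $T_j=T_{j-1}\cup\{i_j\}$ otherwise. For large $N$, every $T_j$ is avoidable.

We claim that there is a deterministic sequence $\gamma=\gamma_N\to0$ such that, with probability at least $1/2$ over the ordering, the following hold for all $j\le J$ and $n\le N$:
$$|R_j\setminus T_j|\le\gamma N,\tag{6}$$
$$|T_j\cap[n]|\ge jn/N-\gamma N,\tag{7}$$
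$$c(T_j)\le N\tau\log\frac N{N-j}+\gamma N.\tag{8}$$
Call this event $\mathcal G$.

For (6), each of the first $J$ steps meets a heavy file with conditional probability at most $K/(L(N-J))$. Thus $\mathbb E|R_J\setminus T_J|=O(N/L)=o(N)$, and Markov's inequality applies.

For (7), the variable $|R_j\cap[n]|$ is hypergeometric with mean $jn/N$. By Hoeffding's inequality [17], it deviates by more than $N^{3/4}$ with probability at most $2e^{-2\sqrt N}$. Take a union bound over $j$ and $n$, and use (6).

For (8), let $\xi_j=c(T_j)-c(T_{j-1})$. By Lemma 1(b), for large $N$ and $j\le J$,
$$0\le\xi_j\le2L,\qquad \mathbb E[\xi_j\mid i_1,\dots,i_{j-1}]\le\frac{K}{(1-L/k)(N-j+1)}=O(1).$$
These conditional means sum, up to step $j$, to at most $N\tau\log\frac N{N-j}+o(N)$. The centered increments form a martingale whose variance at step $J$ is $O(NL)=o(N^2)$. By Doob's inequality, its maximum is $o(N)$ in probability. This proves the claim.

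We record one consequence of (7). If $\psi$ is nondecreasing and Lipschitz with $\psi(0)=0$, then on $\mathcal G$, uniformly in $j\le J$,
$$\sum_{i\in T_j}\psi(x_i)\ge j\int\psi(f)-o(N).\tag{9}$$
Indeed, $a_i=\min(\psi(x_i),B)$ is nonincreasing in $i$. With $a_{N+1}=0$, summation by parts gives
$$\sum_{i\in T_j}a_i=\sum_{n=1}^N(a_n-a_{n+1})\,|T_j\cap[n]|\ge\frac jN\sum_{i=1}^Na_i-B\gamma N.$$
Let $N\to\infty$ and then $B\to\infty$.

**Step 2: Stopping at the threshold.** If $m(\emptyset)\ge y+\delta$, then Lemma 1(a) and Chebyshev's inequality give $\varepsilon_\pi(y)\ge1/2$ for large $N$. Such $N$ cannot violate (5), so assume that $m(\emptyset)<y+\delta$.

By (9) with $\psi(x)=x$, on $\mathcal G$ we have
$$m(T_J)\ge q(T_J)\ge t_0-o(1)>y+\delta.$$
The first index $\sigma$ with $m(T_\sigma)\ge y+\delta$ therefore lies in $[1,J]$. Since heavy files are skipped, Lemma 1(b) gives $m(T_\sigma)\le y+\delta+L\kappa$.

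Let $\mathcal E=\{y\le Y\le y+2\delta\}$. For large $N$, Lemma 1(a) and Chebyshev's inequality show that every value $T$ taken by $T_\sigma$ on $\mathcal G$ satisfies
$$\mathbb P(T\subseteq A,\ \mathcal E)\ge\tfrac12e^{-c(T)}.\tag{10}$$

There is a deterministic $j=j_N\le J$ for which $\mathcal G\cap\{\sigma=j\}$ has probability at least $1/(2N)$. Let $\mathcal T$ be the family of values taken by $T_j$ on this event. Since $R_j$ is a uniform $j$-set, it takes at least $\binom Nj/(2N)$ values on this event. By (6), each member of $\mathcal T$ accounts for at most $\sum_{l\le\gamma N}\binom Nl=e^{o(N)}$ of them. Hence
$$|\mathcal T|\ge\binom Nj e^{-o(N)}.\tag{11}$$

**Step 3: Weighted counting.** Pass to a subsequence that realizes the upper limit in (5) and along which $j/N\to t\in[0,t_0]$. If $t=0$, then (8) and (10) give $\varepsilon_\pi(y)\ge e^{-o(N)}$, and (5) holds.

Otherwise, let $h=-\log(1-t)$, $\nu=e^h-1$ and $s=s(h)$. Thus the tilt is chosen only after the stopping time is known. Give file $i$ the weight
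$$\omega_i=\max(e^{sx_i}-1,\nu)=\nu\,e^{g_{h,s}(x_i)},$$
and put $\omega(T)=\prod_{i\in T}\omega_i$. We bound
$$Z=\sum_{T\in\mathcal T}\omega(T)\,\mathbb P(T\subseteq A,\ \mathcal E)$$
from both sides.

For $T\in\mathcal T$, equations (6), (9) and (2), together with $te^h=\nu$, give
$$\log\omega(T)\ge N(t\log\nu+\tau\nu)-o(N).$$
By (8), $c(T)\le N\tau h+o(N)$. Also $\log\binom Nj=NH(t)+o(N)$, where $H$ is the binary entropy, and $H(t)+t\log\nu=h$. With (10) and (11), these yield
$$\frac1N\log Z\ge h+\tau(\nu-h)-o(1).\tag{12}$$

On the other hand, for every missed set $A$,
$$\sum_{T\subseteq A}\omega(T)=\prod_{i\in A}(1+\omega_i)=\exp\sum_{i\in A}\max(sx_i,h)\le\exp\Big(sNY+\sum_{i=1}^N(h-sx_i)^+\Big).$$
Taking the expectation on $\mathcal E$ gives
$$\frac1N\log Z\le\frac1N\log\varepsilon_\pi(y)+s(y+2\delta)+h-\int\min(sf,h)+o(1).\tag{13}$$

Comparing (12) and (13), we obtain
$$\limsup-\frac1N\log\varepsilon_\pi(y)\le s(y+2\delta)-\Lambda(h)\le I(y)+2\delta\,s(h_0),$$
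where $h_0=-\log(1-t_0)$. Letting $\delta\to0$ with $t_0$ fixed proves (5). ∎

## Appendix B: Proof of Proposition 2

Write $s=s(h)$. The definition of $g$ gives
$$\log^+(sx/\nu)\le g_{h,s}(x)\le\log^+(sx/\nu)+sx,\tag{14}$$
$$(sx-h)^+\le g_{h,s}(x)\le(sx-h)^++\log(1/t).\tag{15}$$
Also $g_{h,s}(x)\le sx/t$, so (2) implies $h\le\nu\le s/\tau$.

**A strict lower bound on $\Lambda$.** Keep $s$ fixed, and define for $\eta>0$
$$\Psi(\eta)=-\tau\eta+\int\big[\min(sf,\eta)+(1-e^{-\eta})\,g_{\eta,s}(f)\big].$$
Its derivative is $e^{-\eta}\int g_{\eta,s}(f)-\tau$, which is nonincreasing and vanishes at $\eta=h$. Thus $\Lambda(h)=\Psi(h)\ge\Psi(sv)$.

Since $z/(1-e^{-z})$ is strictly increasing, for $x>v$ we have
$$g_{sv,s}(x)=\int_{sv}^{sx}\frac{dz}{1-e^{-z}}>\frac{sv}{1-e^{-sv}}\log\frac xv.$$
Substituting this in $\Psi(sv)$ yields
$$\Lambda(h)>s(h)\,y_{\min}\qquad\text{for all }h>0.\tag{16}$$
In particular, $I(y)=0$ for $y\le y_{\min}$.

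**Small $h$.** Let $F(z)=\int\log^+(f/z)$. By (2) and (14),
$$\tau e^h-s\le F(\nu/s)\le\tau e^h.$$
The upper bound keeps $s/\nu$ bounded as $h\to0$, so $s\to0$. Near $v$, the function $F$ is decreasing with slope bounded away from zero. Hence $\nu/s\to v$, and $\nu/s\le v+O(s)$. It follows from (14) that
$$\frac{g_{h,s}(f)}{\tau e^h}\to\frac1\tau\log^+\frac fv\quad\text{in }L^1.\tag{17}$$
Moreover,
$$\Lambda(h)\le O(h^2)+s\int\min(f,\nu/s)\le sy_{\min}+O(s^2).$$
Taking $s$ to be a sufficiently small constant multiple of $y-y_{\min}$ proves the quadratic lower bound on $I$.

**Large $h$.** By (2) and (15),
$$\tau e^h=s-\int\min(sf,h)+\rho,\qquad 0\le\rho\le\log(1/t).$$
Consequently $\tau e^h-\rho\le s\le\tau e^h+h$, and
$$sy-\Lambda(h)=\tau(1+h)-s(1-y)-\rho.\tag{18}$$
For $y<1$, this tends to $-\infty$ as $h\to\infty$, and it tends to $0$ as $h\to0$. The supremum is therefore attained whenever $y>y_{\min}$.

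**Proof of (a).** The ratio $\Lambda(h)/s(h)$ is continuous, exceeds $y_{\min}$ by (16), and tends to one as $h\to\infty$. At a maximizer it is less than $y$. Hence the maximizers tend to zero as $y\downarrow y_{\min}$, and (17) applies.

**Proof of (b).** Expression (18) is at most $\tau(1+h)-\tau e^h(1-y)\le\tau\log\frac1{1-y}$. The choice $h=\log\frac1{1-y}$ attains this bound up to $o(1)$ as $y\uparrow1$. Since (18) is also at most $\tau(1+h)$, the maximizers tend to infinity. Finally, (15) gives $|g_{h,s}(f)-sf|\le h+\log(1/t)$, and $s/(\tau e^h)\to1$. Hence $P_y\to f$ in $L^1$. ∎

## Appendix C: Proof of Proposition 3

Let $n_i=kb_i$ and $d_i=x_ie^{-n_i}+vn_i-\varphi(x_i)\ge0$. The hypothesis gives
$$\frac1N\sum_id_i\le\mathbb EY+\frac1k+\frac{vK}N-\frac1N\sum_i\varphi(x_i)\longrightarrow0.$$
Fix a small $u>0$, and let $r=\lfloor uN\rfloor$. For the Zipf profile, $\int_0^{2u}\varphi(f)=O(u\log\frac1u)$. Since $vn_i\le\varphi(x_i)+d_i$,
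$$\frac1N\sum_{i\le2r}n_i\le O\Big(u\log\frac1u\Big)+o(1).\tag{19}$$

Suppose that a cache holds $z$ of the first $2r$ files. A uniform $r$-subset of $[2r]$ avoids it with probability
$$\prod_{l=0}^{r-1}\Big(1-\frac z{2r-l}\Big)^+.$$
This is convex in $z$, being a product of nonnegative, nonincreasing convex functions. The mean of $z$ is $\bar z=\sum_{i\le2r}b_i\le M=o(r)$. By Jensen's inequality, some $r$-set $T\subseteq[2r]$ is avoided by one cache with probability at least $(1-\bar z/r)^r$. For this set, (19) gives
$$c(T)\le(1+o(1))\,k\bar z\le N\Big[O\Big(u\log\frac1u\Big)+o(1)\Big].$$

Every file of $T$ has $x_i\ge x_{2r}$, and $x_{2r}\to f(2u)$. Lemma 2 therefore gives
$$m(T)\ge y_{\min}+(1-\beta)2^{-\beta}u^{1-\beta}-O\Big(u\log\frac1u\Big)-o(1).$$
Choose $u=C_1\Delta^{1/(1-\beta)}$ with $C_1$ sufficiently large. Since $\beta>0$, the right side exceeds $y_{\min}+2\Delta$ for small $\Delta$ and large $N$. Lemma 1(a) and Chebyshev's inequality now give
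$$\varepsilon_{\pi_N}(y_{\min}+\Delta)\ge\tfrac12e^{-c(T)},$$
which proves the proposition. ∎
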